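# Max-affine estimators and the exact minimax constant of convex regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the exact asymptotics of the distribution-free minimax risk of regression over bounded convex functions with bounded slopes. For Gaussian noise of variance $\sigma^2$ and in every dimension $d$, the risk is asymptotic to $c_d(\Lambda\sigma^2/n)^{4/(d+4)}$. Here $\Lambda$ is the optimal sphere packing density times a volume associated with the function class, and $c_d=1+O(\ln(2d)/d)$ depends only on $d$. Least squares over max-affine functions was known to be optimal up to a logarithm of $n$ and an undetermined function of $d$. It is shown to be optimal up to a factor $1+O(\ln(2d)/d)$, also for subgaussian noise.

## 1 INTRODUCTION

We study how accurately a convex function of $d$ variables can be recovered from $n$ i.i.d. noisy evaluations. Its values and slopes are bounded, and nothing is assumed about the distribution of the covariates (the design). Balázs, György and Szepesvári (2015), cited as BGS below, proposed fitting a maximum of $\lceil n^{d/(d+4)}\rceil$ affine functions by least squares. Their main result, Theorem 4.2, bounds the risk of this least squares estimator (LSE) by $O(n^{-4/(d+4)}(\ln n+d^2))$. Their lower bound is $n^{-4/(d+4)}$ times an undetermined function of $d$.

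The order of the risk in $n$ is now well understood. Estimators built on nets attain $n^{-4/(d+4)}$ (Bronshtein, 1976; Yang and Barron, 1999; Guntuboyina and Sen, 2013), and Han and Wellner (2016) studied adaptation and the role of the domain. The LSE over the whole convex class is suboptimal for $d\ge5$ (Kur et al., 2024) and for $d=4$ (Wang, 2026). For known regular designs, Kur and Putterman (2022) reach the optimal order up to logarithms in polynomial time. To our knowledge, a leading constant in the sense of Pinsker (1980) has not been identified, or shown to exist, in any dimension.

We prove that this constant exists in every dimension, and we find its exact dependence on the domain, the slope constraint, the range bound and the noise level (Theorem 4.1). The remaining factor depends only on $d$. Up to a relative error $O(\ln(2d)/d)$, we express it through the density $\Delta_d$ of the best sphere packing of $\mathbb R^d$. Max-affine LSEs attain the minimax risk up to the same relative error (Theorem 4.2).

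The dimension may also grow with $n$. Consider a cube of side $D$, slopes in $[-L,L]^d$ and range bound $dLD$. As $d\to\infty$, throughout the regime in which the risk vanishes, both the minimax risk and the worst-case risk of the BGS estimator (run with a doubled range parameter) equal
$$
(1+o(1))\Big(\frac{dLD}{\pi e}\Big)^2\Delta_d^{4/d}\,n^{-4/(d+4)} \tag{1}
$$
(Theorem 4.3). So the $d^2$ in the BGS bound is necessary, the $\ln n$ is not, and no estimator improves on theirs by a constant factor.

The reason is that multiplying the number of planes by a polynomial in $d$ changes the approximation error only by a factor $1+O(\ln(2d)/d)$. The estimation error can therefore be made negligible at almost no cost. To use this we need an oracle inequality with leading constant close to one (Section 3), and approximation and covering bounds that lose no factor exponential in $d$ (Section 4.1). Section 4.2 connects these bounds to sphere packings, Section 4.3 proves that the constant exists, and Section 4.4 treats the estimators.

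## 2 REGRESSION PROBLEMS

A regression problem is a distribution $\mu$ of a pair $(X,Y)\in\mathbb X\times\mathbb R$, with regression function $f_*(X)=\mathbb E[Y|X]$. Its noise is *$\sigma$-subgaussian* if $\mathbb E[e^{s(Y-f_*(X))}|X]\le e^{s^2\sigma^2/2}$ for all real $s$. An estimator $f_n$ is computed from $n$ independent copies $(X_i,Y_i)$. As in BGS, measurability questions are left aside.

Write $\|f\|_\mu^2\doteq\mathbb E f(X)^2$ and $\|f\|_n^2\doteq\frac1n\sum_if(X_i)^2$. The worst-case and minimax risks over a family $\mathcal D$ of problems are
$$
L_n(f_n,\mathcal D)\doteq\sup_{\mu\in\mathcal D}\mathbb E\|f_n-f_*\|_\mu^2,\qquad L_n(\mathcal D)\doteq\inf_{f_n}L_n(f_n,\mathcal D).
$$
An *$\alpha$-LSE($\mathcal F$)* takes values in $\mathcal F$ and minimizes $\frac1n\sum_i(f(X_i)-Y_i)^2$ over $\mathcal F$ up to an additive error $\alpha$.

The *entropy* $\mathcal H(s,\mathcal F)$ is the logarithm of the least number of sets of sup-norm diameter at most $s$ that partition $\mathcal F$. It is monotone in $\mathcal F$, and one representative from each set forms an $s$-net.

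The letter $C$ denotes universal constants and $C_d$ constants depending only on $d$; both may change from line to line. We write $|\cdot|$ for volume or cardinality, $\|\cdot\|$ for the Euclidean norm, $\kappa_d$ for the volume of the unit ball, and $l_d\doteq d\ln(2d)$.

## 3 REGRESSION ERROR BOUNDS

Theorem 3.1(B) of BGS scales the estimation error by the larger of the noise level and the range bound. It also multiplies the approximation error by a fixed constant above one. The following variant avoids both losses.

**Theorem 3.1.** *Let $f_*$ be bounded, the noise $\sigma$-subgaussian, $\mathcal F$ totally bounded in the sup-norm, and $f_n$ an $\alpha$-LSE($\mathcal F$). For all $\eta\in(0,1]$ and $\epsilon>0$,*
$$
\begin{aligned}
\mathbb E\|f_n-f_*\|_\mu^2\le{}&(1+\eta)\Big(\inf_{f\in\mathcal F}\|f-f_*\|_\mu^2+\alpha\Big)+\eta\epsilon^2\\
&+\frac{C\sigma^2}{\eta n}\Big(\frac1\epsilon\int_0^\epsilon\!\sqrt{\mathcal H(s,\mathcal F)}\,ds\Big)^2+\frac{C}{\eta^3n}\int_0^\infty\! s\,\mathcal H(s,\mathcal F)\,ds .
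\end{aligned}
$$

*Proof.* The proof is given in Appendix A.1. □

## 4 CONVEX REGRESSION

Let $\mathbb X,\mathbb G\subset\mathbb R^d$ be convex bodies (compact, with nonempty interior), let $0\in\operatorname{int}\mathbb G$, and let $B,\sigma>0$. Define
$$
\mathcal C\doteq\{f:\mathbb X\to[-B,B]\ \mid\ f\text{ has a subgradient in }\mathbb G\text{ at every }x\in\mathbb X\}.
$$
This is a convex, sup-norm compact class of convex functions. BGS consider $\mathbb G=[-L,L]^d$. Let $\mathcal D_\sigma$ consist of all problems with $f_*\in\mathcal C$ and $\sigma$-subgaussian noise. Let $\mathcal D_\sigma^{\rm N}\subset\mathcal D_\sigma$ consist of those whose noise is $\mathcal N(0,\sigma^2)$ and independent of $X$.

We use Alexandrov's theorem in the following form (Villani, 2009, Theorem 14.25). For a convex $f$ and almost every $x$, there is a positive semidefinite matrix $\nabla^2f(x)$ with $\partial f(x+v)=\nabla f(x)+\nabla^2f(x)v+o(\|v\|)$. This matrix is the density of the absolutely continuous part of the distributional Hessian. Set
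$$
V(f,E)\doteq\int_E\sqrt{\det\nabla^2f},\quad V\doteq\sup_{f\in\mathcal C}V(f,\mathbb X),\quad \Lambda\doteq\frac{\Delta_dV}{\kappa_d},\quad \psi_n\doteq\Big(\frac{\Lambda\sigma^2}{n}\Big)^{4/(d+4)}.
$$
Appendix A.4 shows that
$$
0<V\le\sqrt{|\mathbb X||\mathbb G|},\quad\text{with equality on the right if }\ 2B\ge\max_{p\in\mathbb G,\ x,y\in\mathbb X}p^\top(x-y). \tag{2}
$$
Our running example is the *cube problem*: $\mathbb X=[-D/2,D/2]^d$, $\mathbb G=[-L,L]^d$ and $B=dLD$. It has $V=(2LD)^{d/2}$.

**Theorem 4.1.** *For every $d\ge1$ there is a number $c_d$ such that, for all $\mathbb X,\mathbb G,B,\sigma$,*
$$
\lim_{n\to\infty}L_n(\mathcal D_\sigma^{\rm N})/\psi_n=c_d .
$$
*It satisfies $b_d\le c_d\le1+C\ln(2d)/d$, where $b_d\doteq\frac{d+2}{d+4}(d+4)^{-4/(d+4)}=1-O(\ln(2d)/d)$.*

The proof is in Section 4.3, after the geometric preparations.

### 4.1 Approximation and covering results

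Let $\mathcal M^K_b$ be the class of functions $\mathbb X\to[-b,b]$ that are maxima of at most $K$ affine functions with slopes in $\mathbb G$. Then $\mathcal M^K_B\subset\mathcal C$ and $\mathcal M^K_{3B}\subset3\mathcal M^K_B$.

For $f\in\mathcal C$ and $(x,p)\in\mathbb X\times\mathbb G$, put
$$
f^*(p)\doteq\max_{y\in\mathbb X}\{p^\top y-f(y)\},\qquad \Gamma_f(x,p)\doteq f(x)+f^*(p)-p^\top x .
$$
The function $\Gamma_f$ is continuous and convex in each variable, and its minimum over either variable is zero. Let $P_f(\epsilon)$ be the largest number of pairs $(x_i,p_i)\in\mathbb X\times\mathbb G$ with
$$
\Gamma_f(x_i,p_i)\le\epsilon,\qquad (x_i-x_j)^\top(p_i-p_j)\ge4\epsilon\quad(i\ne j).
$$
For $\mathcal F\subseteq\mathcal C$, define
$$
P_{\mathcal F}(\epsilon)\doteq\max_{f\in\mathcal F}P_f(\epsilon),\qquad S_k(\epsilon,\mathcal F)\doteq\sum_{j\ge0:\ 2^j\epsilon\le8B}2^{kj}P_{\mathcal F}(2^j\epsilon).
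$$
We omit $\mathcal F$ from the notation when it is $\mathcal C$.

For positive definite $A$, the map $T_A(x,p)\doteq(Ax+A^{-1}p)/2$ satisfies
$$
\|T_A(x,p)-T_A(x',p')\|^2\ge(x-x')^\top(p-p'). \tag{3}
$$
So it sends the pairs above to $2\sqrt\epsilon$-separated points. In particular, $P$ is bounded on every $[\epsilon_0,\infty)$ with $\epsilon_0>0$. Adding points to slopes goes back to Minty (1962) and Bronshteyn and Ivanov (1975), and it underlies Lemma 4.1 of BGS.

We first construct nets with small multiplicative error. They are functional analogues of the Macbeath-region and Hilbert-metric nets used in polytope approximation (Arya and Mount, 2023; Abdelkader and Mount, 2026). Only the logarithm of the large factor in their size will enter our bounds.

**Lemma 4.1.** *Let $f\in\mathcal C$, $t>0$, $\eta\in(0,1]$ and $\ell_q\doteq\Gamma_f(\cdot,q)+t$. There is a subset of $\mathbb G$ with at most $P_f(t)(18d/\eta)^{4d}$ points that contains, for each $q\in\mathbb G$, a point $\hat q$ with*
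$$
|\ell_q-\ell_{\hat q}|\le\eta\min\{\ell_q,\ell_{\hat q}\}\quad\text{on }\mathbb X .
$$
*The same holds with the roles of $\mathbb X$ and $\mathbb G$ exchanged.*

*Proof.* Let $x_p$ be the centroid of the convex body $\mathbb X_p\doteq\{x:\Gamma_f(x,p)\le t\}$. Take a maximal set of slopes satisfying $(x_p-x_{p'})^\top(p-p')\ge4t$ pairwise. It has at most $P_f(t)$ elements. Assign each $q\in\mathbb G$ to an element $p$ with $(x_p-x_q)^\top(p-q)<4t$.

The function $u\doteq\ell_q-\ell_p$ is affine with gradient $p-q$. Since $u(x_q)\le t$, we have $u(x_p)\le5t$. Also $u\ge-t$ on $\mathbb X_p$. By the Minkowski–Radon inequality, a nonnegative affine function on a convex body is at most $d+1$ times its value at the centroid. With $\gamma\doteq6(d+1)$, this gives $0\le u+t\le\gamma t$ on $\mathbb X_p$.

For $x\notin\mathbb X_p$, take $x_0$ with $\Gamma_f(x_0,p)=0$ and set $\theta\doteq t/\Gamma_f(x,p)$. By convexity, $y\doteq x_0+\theta(x-x_0)\in\mathbb X_p$, and so
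$$
|u(x)|\le|u(x_0)|+|u(y)-u(x_0)|/\theta\le\gamma t+\gamma t/\theta=\gamma\ell_p(x).
$$
Thus $|\ell_q-\ell_p|\le\gamma\ell_p$ on all of $\mathbb X$. Exchanging $p$ and $q$ gives $\ell_p\le(1+\gamma)\ell_q$.

Equip the $(d+1)$-dimensional space of affine functions with the norm $\max_{\mathbb X}|u|/\ell_p$. The functions $\ell_q-\ell_p$, with $q$ assigned to $p$, lie in the ball of radius $\gamma$. By comparing volumes, they contain an $\eta/(1+\gamma)$-net of size at most
$$
(1+2\gamma(1+\gamma)/\eta)^{d+1}\le(18d/\eta)^{4d}.
$$
For the net point $\hat q$ of $q$, we get $|\ell_q-\ell_{\hat q}|\le\eta\ell_p/(1+\gamma)\le\eta\min\{\ell_q,\ell_{\hat q}\}$. Every property of $\Gamma_f$ used here is symmetric in its two variables, which gives the last claim. □

The next lemma rests on a simple observation: if two tangent planes have a total error below $4\epsilon$ at each other's contact points, then one of them has error below $2\epsilon$.

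**Lemma 4.2.** *Let $f\in\mathcal C$, $\epsilon>0$, $\eta\in(0,1]$ and $K\ge10d\ln(18d/\eta)P_f(\epsilon)$. Then some $h\in\mathcal M^K_B$ satisfies $0\le f-h\le(2+3\eta)\epsilon$.*

*Proof.* Write $M\doteq P_f(\epsilon)$, and let $\hat{\mathbb X}\subset\mathbb X$ be the net of Lemma 4.1 for $t=\epsilon$. For $x\in\hat{\mathbb X}$ choose $p(x)\in\mathbb G$ with $\Gamma_f(x,p(x))=0$. Say that $y$ *serves* $x$ if $\Gamma_f(x,p(y))\le2\epsilon$. Join distinct $x,y\in\hat{\mathbb X}$ by an edge if
$$
\Gamma_f(x,p(y))+\Gamma_f(y,p(x))=(x-y)^\top(p(x)-p(y))<4\epsilon .
$$
Every point serves itself, one endpoint of every edge serves the other, and independent sets have at most $M$ points.

By Turán's theorem, any $m$ vertices span at least $m^2/(2M)-m/2$ edges. Hence one of them serves at least $m/(2M)$ of them. Apply this repeatedly to the points not yet served. After $\lceil8dM\ln(18d/\eta)\rceil$ selections at most $M$ points remain, and we select these too. At most $K-1$ points have been selected.

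Let $h$ be the maximum of the constant $-B$ and the tangent planes at the selected points. Then $-B\le h\le f$. If the net point $\hat x$ of $x\in\mathbb X$ is served by the selected point $y$, then
$$
f(x)-h(x)\le\Gamma_f(x,p(y))\le(1+\eta)\Gamma_f(\hat x,p(y))+\eta\epsilon\le(2+3\eta)\epsilon.\qquad\square
$$

Combining the two lemmas across scales gives the entropy bounds.

**Lemma 4.3.** *(a) For $\mathcal F\subseteq\mathcal C$ and $\epsilon>0$, we have $\mathcal H(16\epsilon,\mathcal F)\le Cl_d^2S_0(\epsilon,\mathcal F)$.*

*(b) If $0<s\le\epsilon\le B/2$ and $K\ge l_dS_0(\epsilon)$, then $\mathcal H(s,\mathcal M^K_{3B})\le CdK\ln(2d\epsilon/s)$.*

*Proof.* We first show that, for $g\in\mathcal C$, $t>0$ and $\eta\in(0,1]$,
$$
\mathcal H\big(8\eta t,\{h\in\mathcal M_B^K:\|h-g\|_\infty\le t\}\big)\le P_g(t)+5dK\ln(18d/\eta). \tag{4}
$$
Discard the planes of $h$ that are nowhere active. Each remaining plane has the form $a=g-\Gamma_g(\cdot,p)+c$ with $c=\max(a-g)\in[-t,t]$. Round $p$ by Lemma 4.1, and round $c$ within $\eta t$ to a grid of $\lceil1/\eta\rceil$ values. The rounded plane $\hat a$ belongs to a fixed set of size $N\le P_g(t)(18d/\eta)^{5d}$, and
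$$
|a-\hat a|\le\eta(\Gamma_g(\cdot,p)+2t)\le\eta(g+3t-a).
$$
So $g+3t-\hat a$ lies between $(1\pm\eta)(g+3t-a)$. Taking minima over the planes shows that the maximum $\hat h$ of the rounded planes satisfies $|h-\hat h|\le\eta(g+3t-h)\le4\eta t$.

For $\lambda\in(0,1]$, a set of size $N$ has at most $\lambda^{-K}(1+\lambda)^N$ subsets of size at most $K$. The choice $\lambda=(18d/\eta)^{-5d}$ proves (4).

(a) Let $\mathcal F'\subseteq\mathcal F$ have diameter at most $t$, and pick $g\in\mathcal F'$. Lemma 4.2 with $\eta=1$ gives, for each $f\in\mathcal F'$, a function $h_f$ with at most $Cl_dP_{\mathcal F}(t/32)$ planes and $0\le f-h_f\le5t/32$. Apply (4) with radius $2t$ and $\eta=1/64$ to the functions $h_f$. This splits $\mathcal F'$ into sets of diameter at most $t/4+5t/32<t/2$. The logarithm of their number is at most $P_{\mathcal F}(2t)+Cl_d^2P_{\mathcal F}(t/32)$.

Sum these costs over $t=2^i\epsilon$, from the value in $[2B,4B)$ down to $32\epsilon$. If $16\epsilon\ge2B$, the entropy is zero and there is nothing to prove.

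(b) It suffices to bound $\mathcal H(s/3,\mathcal M^K_B)$. Partition $\mathcal C$ by (a), and apply (4) in each part with $t=16\epsilon$ and $\eta=s/(384\epsilon)$. □

For general function classes, Aiyer et al. (2026) and Alon et al. (2026) bound empirical covering numbers by the fat-shattering dimension without losing a constant factor in the scale. Our purpose also requires the approximants to be max-affine, and the relevant count to be evaluated. We do the latter next.

### 4.2 Sphere packing bounds

Let $N(Q,r)$ be the largest size of an $r$-separated subset of a compact set $Q\subset\mathbb R^d$, and let $\rho_d\doteq2^d\Delta_d/\kappa_d$. We need three standard facts:
$$
N(Q,r)\ge\frac{\rho_d|Q|}{r^d},\qquad N([0,a]^d,r)\le\frac{\rho_d(a+r)^d}{r^d},\qquad \limsup_{r\to0}r^dN(Q,r)\le\rho_d|Q|. \tag{5}
$$
They follow, in order, by averaging over translates of a periodic packing, by periodic repetition, and by covering $Q$ with cubes.

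**Lemma 4.4.** *If $f_m\to f$ uniformly in $\mathcal C$ and $\epsilon_m\to0$, then*
$$
\limsup_m\epsilon_m^{d/2}P_{f_m}(\epsilon_m)\le\Delta_dV(f,\mathbb X)/\kappa_d .
$$

*Proof.* The proof is given in Appendix A.2. □

Summing a geometric series and using the compactness of $\mathcal C$, we obtain for every $\mathcal F\subseteq\mathcal C$
$$
\limsup_{\epsilon\to0}\epsilon^{d/2}S_0(\epsilon,\mathcal F)\le\tfrac72\limsup_{\epsilon\to0}\epsilon^{d/2}P_{\mathcal F}(\epsilon)\le\tfrac72\Lambda . \tag{6}
$$

For the cube there is a nonasymptotic bound, and a matching lower bound follows by Assouad's method.

**Lemma 4.5.** *In the cube problem, $P(\epsilon)\le\Lambda\epsilon^{-d/2}\big(1+\sqrt{2\epsilon/(LD)}\big)^d$ for all $\epsilon>0$. If $\psi_n\le B^2/4$, then $L_n(\mathcal D_\sigma^{\rm N})\ge b_d\psi_n$.*

*Proof.* For $A=\sqrt{2L/D}\,\mathrm{Id}$, the set $T_A(\mathbb X\times\mathbb G)$ is a cube of side $\sqrt{2LD}$. So (3) and (5) give the first claim.

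For the second, set $\epsilon^2\doteq(d+4)^{-4/(d+4)}\psi_n$. By (5), there are $m\ge\Lambda\epsilon^{-d/2}$ points $x_i\in\mathbb X$ at mutual distances at least $\sqrt{2\epsilon D/L}$. Let $a_i$ be the tangent plane of $f(x)\doteq(L/D)\|x\|^2$ at $x_i$. Then $f(x_i)-a_j(x_i)\ge2\epsilon$ for $j\ne i$. Therefore, for every $\omega\in\{-1,1\}^m$, the function
$$
f_\omega\doteq\max\{-B,\ \max_i(a_i+\omega_i\epsilon)\}
$$
belongs to $\mathcal C$ and satisfies $f_\omega(x_i)=f(x_i)+\omega_i\epsilon$.

Take the design uniform on the $x_i$, and take $\omega$ uniformly random. Suppose $x_i$ is sampled $n_i$ times, and put $\gamma\doteq n_i\epsilon^2/\sigma^2$. The posterior mean of $\omega_i$ is $\tanh(\gamma\omega_i+\sqrt\gamma Z)$ with $Z$ standard normal. Its second moment is at most $\min\{1,\gamma^2+\gamma\}\le2\gamma$. Since $\mathbb En_i=n/m$, the Bayes risk is at least
$$
\epsilon^2\Big(1-\frac{2n\epsilon^2}{m\sigma^2}\Big)\ge\epsilon^2\Big(1-\frac2{d+4}\Big)=b_d\psi_n.\qquad\square
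$$

### 4.3 The minimax risk in a fixed dimension

We reduce every problem to one local model, namely small convex perturbations of a quadratic. The scheme of cutting and gluing is familiar from quantization (Zador, 1982) and from the approximation of smooth convex bodies (Gruber, 1993).

Let $\nu$ be a finitely supported measure with total mass $|\nu|$. Suppose that at each atom $x$ we observe $f(x)$ plus independent Gaussian noise of variance $1/\nu\{x\}$. Let $R(\mathcal F,\nu)$ be the minimax risk over $f\in\mathcal F$ for the loss $\|\hat f-f\|_\nu^2\doteq\int(\hat f-f)^2d\nu$. For a bounded class $\mathcal F$, define
$$
W(\mathcal F,E)\doteq\limsup_{|\nu|\to\infty,\ \operatorname{supp}\nu\subseteq E}\frac{R(\mathcal F,\nu)^{(d+4)/4}}{|\nu|^{d/4}} .
$$
This quantity is monotone in both arguments and depends only on the restrictions $\mathcal F|_E$. It is unchanged if $E$ is reparametrized or a fixed function is added to $\mathcal F$.

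**Lemma 4.6.** *The following hold.*

*(a) $W(\lambda\mathcal F,E)=\lambda^{d/2}W(\mathcal F,E)$ for $\lambda>0$.*

*(b) $W(\mathcal F,E_1\cup E_2)\le W(\mathcal F,E_1)+W(\mathcal F,E_2)$.*

*(c) $W(\mathcal F_1\cup\mathcal F_2,E)=\max_iW(\mathcal F_i,E)$.*

*(d) $W(\mathcal F,E)\le C_d\limsup_{\epsilon\to0}\epsilon^{d/2}\mathcal H(\epsilon,\mathcal F|_E)$.*

*Proof.* Part (a) follows from $R(\lambda\mathcal F,\nu)=R(\mathcal F,\lambda^2\nu)$.

For (b), take $w_i>W(\mathcal F,E_i)$. Then $R(\mathcal F,\nu)\le w_i^{4/(d+4)}|\nu|^{d/(d+4)}+O(1)$ uniformly over $\nu$ supported in $E_i$. Estimate separately on $E_1$ and $E_2\setminus E_1$, and apply Hölder's inequality.

For the other parts, let $\hat f$ be the $\nu$-weighted LSE over a finite class $\mathcal G$. The least squares inequality and Lemma A.1 give, for $\eta\in(0,1)$,
$$
(1-\eta)\mathbb E\|\hat f-f\|_\nu^2\le\min_{g\in\mathcal G}\|g-f\|_\nu^2+2\eta^{-1}\ln|\mathcal G|. \tag{7}
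$$
With an $\epsilon$-net and $\eta=1/2$, this yields $R(\mathcal F,\nu)\le2\epsilon^2|\nu|+8\mathcal H(\epsilon,\mathcal F|_E)$. Balancing the terms proves (d).

For (c), add and subtract suitable multiples of auxiliary Gaussian noise to split the data into independent observations with measures $(1-\eta)\nu$ and $\eta\nu$. By Jensen's inequality, such randomization does not lower the minimax risk. Compute a nearly minimax estimate for each $\mathcal F_i$ from the first part, and choose between the two by least squares on the second. By (7),
$$
R(\mathcal F_1\cup\mathcal F_2,\nu)\le(1-\eta)^{-2}\max_iR(\mathcal F_i,(1-\eta)\nu)+\frac{2\ln2}{\eta^2(1-\eta)} .
$$
Let $|\nu|\to\infty$ and then $\eta\to0$. □

Let $\mathbb I\doteq[-1/2,1/2]^d$. Let $\mathcal Q_\delta$ consist of the functions $g$ on $\mathbb I$ that, at every $u\in\mathbb I$, satisfy $|g(u)-\|u\|^2/2|\le\delta$ and have a subgradient within distance $\delta$ of $u$. Define
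$$
w_d\doteq\lim_{\delta\downarrow0}W(\mathcal Q_\delta,\mathbb I).
$$
The limit exists by monotonicity. It is finite by Lemmas 4.6(d) and 4.3(a) together with (6).

**Lemma 4.7.** $W(\mathcal C,\mathbb X)\le w_dV$.

*Proof.* Fix $f\in\mathcal C$. Put $\mathcal F_\tau\doteq\{g\in\mathcal C:\|g-f\|_\infty<\tau\}$ and $W_f(E)\doteq\lim_{\tau\downarrow0}W(\mathcal F_\tau,E)$. By compactness and Lemma 4.6(c), it suffices to show $W_f(\mathbb X)\le w_dV(f,\mathbb X)$.

We start with a crude bound for any convex body $E\subseteq\mathbb X$. Apply Lemma 4.3(a), the first inequality of (6), and Lemma 4.4, all with $E$ as the domain. Together with Lemma 4.6(d), they give
$$
W_f(E)\le C_dV(f,E). \tag{8}
$$

Now fix $\delta>0$. Let $x$ be an interior point at which $H\doteq\nabla^2f(x)$ exists and is positive definite, and which is a Lebesgue point of $\sqrt{\det\nabla^2f}$. Let $a$ be the tangent plane at $x$, and put $\phi(u)\doteq x+sH^{-1/2}u$ and $E\doteq\phi(\mathbb I)$.

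As $s\to0$, the function $s^{-2}(f-a)\circ\phi$ tends to $\|u\|^2/2$ uniformly on $2\mathbb I$. A convex function close enough to this quadratic on $2\mathbb I$ restricts to a member of $\mathcal Q_\delta$. So for small $s$, and then small $\tau$, we have $s^{-2}(g-a)\circ\phi\in\mathcal Q_\delta$ for all $g\in\mathcal F_\tau$. Since $s^d=|E|\sqrt{\det H}$, Lemma 4.6(a) gives, for all small $s$,
$$
W_f(E)\le s^dW(\mathcal Q_\delta,\mathbb I)\le(1+\delta)W(\mathcal Q_\delta,\mathbb I)V(f,E). \tag{9}
$$

Restrict to points where the condition number of $H$ is below a large constant. Vitali's covering theorem then provides finitely many disjoint parallelepipeds that satisfy (9) and carry all but $\delta$ of $V(f,\mathbb X)$. Their facet hyperplanes cut the rest of $\mathbb X$ into finitely many convex bodies, to which (8) applies. By Lemma 4.6(b),
$$
W_f(\mathbb X)\le(1+\delta)W(\mathcal Q_\delta,\mathbb I)V(f,\mathbb X)+C_d\delta .
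$$
Let $\delta\to0$. □

In the other direction, $\mathcal C$ contains many independent copies of the local model.

**Lemma 4.8.** *For every $\gamma\in(0,1)$ there is $\delta>0$ with the following property. For all small $s>0$, there are $m=\lceil(1-\gamma)Vs^{-d}\rceil$ injective affine maps $\phi_j:\mathbb I\to\mathbb X$ with disjoint images, and affine functions $a_j$, such that for any $g_1,\dots,g_m\in\mathcal Q_\delta$ some $f\in\mathcal C$ satisfies $(f-a_j)\circ\phi_j=s^2g_j$ for all $j$.*

*Proof.* The proof is given in Appendix A.3. □

*Proof of Theorem 4.1.* We show that $(n/\sigma^2)^{4/(d+4)}L_n(\mathcal D_\sigma^{\rm N})\to(w_dV)^{4/(d+4)}$. Then $c_d=(w_d\kappa_d/\Delta_d)^{4/(d+4)}$.

*Upper bound.* Given the covariates, the data form the Gaussian model with $\nu=\sigma^{-2}\sum_i\delta_{X_i}$. By Lemma 4.7, some estimator satisfies
$$
\mathbb E\|f_n-f_*\|_n^2\le\big((w_dV+o(1))\sigma^2/n\big)^{4/(d+4)}
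$$
uniformly over $\mathcal D_\sigma^{\rm N}$. Projecting onto the convex class $\mathcal C$ in $\|\cdot\|_n$ does not increase this error, so assume $f_n\in\mathcal C$.

Apply Lemma A.2 with fixed $\eta$ and $\tau^2=\eta\psi_n$. The entropy $\mathcal H(s,\mathcal C)$ is $O(s^{-d/2})$ and vanishes for $s\ge2B$. Hence the integral term in that lemma is $O(\tau^{(1-d)/2}/n)=o(\psi_n)$. Let $n\to\infty$ and then $\eta\to0$.

*Lower bound.* Fix $\gamma$ and take $\delta$ from Lemma 4.8. For a bounded set of Gaussian means in finite dimension, the minimax risk is the supremum of the Bayes risks of finitely supported priors (Wald, 1950). So there are a measure $\nu\ne0$ on $\mathbb I$ and a prior on $\mathcal Q_\delta$ whose Bayes risk $R_0$ satisfies
$$
R_0^{(d+4)/4}\ge(1-\gamma)w_d|\nu|^{d/4}.
$$
Use Lemma 4.8 with $s^{d+4}\doteq(1-\gamma)^2V\sigma^2|\nu|/n$, drawing the $g_j$ independently from this prior. Let $X=\phi_j(u)$, where $j$ is uniform and $u\sim\nu/|\nu|$ independently.

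An observation at $\phi_j(u)$ measures $g_j(u)$ with precision (inverse variance) $s^4/\sigma^2$. The expected number of such observations tends to infinity, and their expected total precision is
$$
\frac{ns^4\nu\{u\}}{\sigma^2m|\nu|}\le(1-\gamma)\nu\{u\}.
$$
By Chebyshev's inequality, for each $j$, with probability $1-o(1)$ every atom $u$ receives precision at most $\nu\{u\}$. On this event the Bayes risk for $g_j$ in $\|\cdot\|_\nu^2$ is at least $R_0$, because the other $g_k$ are independent of $g_j$. Averaging over $j$ gives
$$
L_n(\mathcal D_\sigma^{\rm N})\ge(1-o(1))\frac{s^4R_0}{|\nu|}\ge(1-o(1))\Big(\frac{(1-\gamma)^3w_dV\sigma^2}{n}\Big)^{4/(d+4)}.
$$
Letting $\gamma\to0$ establishes the limit.

Since $c_d$ is the same for all problems, Lemma 4.5 gives $c_d\ge b_d$. The upper bound on $c_d$ follows from Theorem 4.2, whose proof does not use this section. □

### 4.4 Asymptotically optimal max-affine estimators

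Let $\mathcal F$ be any class with
$$
\mathcal M^K_{2B}\subseteq\mathcal F\subseteq\mathcal M^K_{3B}. \tag{10}
$$
In the cube problem, the BGS class with range parameter $2B$ has range $[-3B,2B]$, so it satisfies (10).

Suppose that $\epsilon\le B/3$ and $K\ge50l_dS_0(\epsilon)$. Apply Lemma 4.2 to $f_*$ with $\eta=1/d$, and shift the result up by $(1+\frac3{2d})\epsilon$. This gives a member of $\mathcal F$ within sup-distance $(1+\frac3{2d})\epsilon$ of $f_*$.

Lemma 4.3(b) yields
$$
\Big(\frac1\epsilon\int_0^\epsilon\sqrt{\mathcal H(s,\mathcal F)}\,ds\Big)^2\le Cl_dK,\qquad\int_0^{48\epsilon}s\,\mathcal H(s,\mathcal F)\,ds\le Cl_dK\epsilon^2 .
$$
Since $\mathcal F\subset3\mathcal C$, Lemma 4.3(a) gives $\mathcal H(48\cdot2^j\epsilon,\mathcal F)\le Cl_d^2S_0(2^j\epsilon)$. Summing over dyadic intervals, $\int_{48\epsilon}^\infty s\,\mathcal H(s,\mathcal F)\,ds\le Cl_d^2\epsilon^2S_2(\epsilon)$.

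By Theorem 3.1, every $\alpha$-LSE($\mathcal F$) therefore satisfies, for all $n$ and all $\eta\in(0,1]$,
$$
L_n(f_n,\mathcal D_\sigma)\le(1+2\eta)\Big(1+\frac3{2d}\Big)^2\epsilon^2+2\alpha+\frac{C\sigma^2l_dK}{\eta n}+\frac{C\epsilon^2\big(l_dK+l_d^2S_2(\epsilon)\big)}{\eta^3n}. \tag{11}
$$

We first apply this in a fixed dimension. The choice of $K$ does not require knowing $\Delta_d$.

**Theorem 4.2.** *Fix $d,\mathbb X,\mathbb G,B,\sigma$. Let $f_n$ be an $\alpha$-LSE over a class satisfying (10), with*
$$
K=\big\lceil d^{-3}(V/\kappa_d)^{4/(d+4)}(n/\sigma^2)^{d/(d+4)}\big\rceil,\qquad\alpha\le\psi_n/d .
$$
*Then, with universal constants $C$,*
$$
\limsup_{n\to\infty}\frac{L_n(f_n,\mathcal D_\sigma)}{\psi_n}\le1+\frac{C\ln(2d)}d,\qquad \limsup_{n\to\infty}\frac{L_n(f_n,\mathcal D_\sigma)}{L_n(\mathcal D_\sigma)}\le1+\frac{C\ln(2d)}d .
$$

*Proof.* Since $2^{-d}\le\Delta_d\le1$, for large $n$ we have $d^{-3}\psi_n\le\sigma^2K/n\le17d^{-3}\psi_n$. Set $\epsilon\doteq(200l_d\Lambda/K)^{2/d}$. By (6), the conditions of (11) hold for large $n$. From $K\ge d^{-3}\Lambda\psi_n^{-d/4}$ we get
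$$
\epsilon^2\le(200d^3l_d)^{4/d}\psi_n\le\big(1+C\ln(2d)/d\big)\psi_n .
$$
Take $\eta=1/d$ in (11). Its third term is at most $C\psi_n\ln(2d)/d$. Its last term is $o(\psi_n)$, because $K=o(n)$, $S_2(\epsilon)=O(\epsilon^{-(d+3)/2})$ and $n\asymp\epsilon^{-(d+4)/2}$. This proves the first claim. The second follows from $L_n(\mathcal D_\sigma)\ge L_n(\mathcal D_\sigma^{\rm N})$ and the bound $c_d\ge b_d$ of Theorem 4.1. □

Finally, we let $d$ and $n$ grow together, keeping the number of planes and the optimization tolerance of BGS.

**Theorem 4.3.** *Consider the cube problem with $L,D,\sigma$ fixed. Let $d\to\infty$ and $n=n(d)$ satisfy $d^2n^{-4/(d+4)}\to0$. Let $f_n$ be an $\alpha$-LSE over a class satisfying (10), with $K=\lceil n^{d/(d+4)}\rceil$ and $\alpha=O(n^{-4/(d+4)})$. Then $L_n(f_n,\mathcal D_\sigma)$, $L_n(\mathcal D_\sigma)$ and $L_n(\mathcal D_\sigma^{\rm N})$ are all given by (1).*

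*Proof.* Stirling's formula gives $\kappa_d^{2/d}\sim2\pi e/d$, so $\Lambda^{4/d}\sim(dLD/(\pi e))^2\Delta_d^{4/d}\asymp d^2$. Hence $\psi_n\sim\Lambda^{4/d}n^{-4/(d+4)}$ has the form (1) and tends to zero. Lemma 4.5 gives the lower bound, since $b_d\to1$.

For the upper bound, fix $\eta\in(0,1]$ and set
$$
s_0\doteq\eta^2LD/2,\qquad\epsilon\doteq(1+\eta)^2(150l_d\Lambda/K)^{2/d}.
$$
Then $\epsilon^2\sim(1+\eta)^4\psi_n\to0$. The bound on $P$ in Lemma 4.5 is decreasing, so $P(s)\le(1+\eta)^d\Lambda\min\{s,s_0\}^{-d/2}$. For large $d$, this implies
$$
S_2(\epsilon)\le(1+\eta)^d\Lambda\epsilon^{-d/2}\Big(2+2(8B/s_0)^2(\epsilon/s_0)^{d/2-2}\Big)\le3(1+\eta)^d\Lambda\epsilon^{-d/2}=\frac K{50l_d}.
$$
As $S_0\le S_2$, inequality (11) applies. Its last three terms are $O(l_dn^{-4/(d+4)})=o(\psi_n)$. Thus $\limsup L_n(f_n,\mathcal D_\sigma)/\psi_n\le(1+2\eta)(1+\eta)^4$, and $\eta$ was arbitrary. □

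The factor $\Delta_d^{4/d}$ lies between $1/16$ and $0.19+o(1)$ (Kabatiansky and Levenshtein, 1978; see Zubrilina, 2026, for recent improvements). By (1), evaluating the high-dimensional minimax constant numerically is equivalent to finding the exponential order of $\Delta_d$.

## 5 CONCLUSIONS

Under Gaussian noise, the distribution-free minimax risk of convex regression has an exact leading constant in every dimension, and the function class enters it only through $V$. Max-affine least squares attains this constant up to a factor that tends to one with the dimension.

Three questions remain. We have no closed form for $c_d$ at a given $d$, and we do not know whether a max-affine LSE attains it exactly. Our least favorable designs are discrete and depend on $n$, so a fixed design such as the uniform one may have a smaller constant. Finally, our results are statistical, and we give no efficient algorithm that attains the sharp constant.

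## A Appendix

### A.1 Proof of Theorem 3.1

As in BGS and Liang et al. (2015), we combine an offset inequality on a net with chaining below the scale of the net. We use the following consequence of Jensen's inequality: if $\theta>0$ and $\mathbb Ee^{\theta U_i}\le1$ for $i=1,\dots,N$, then $\mathbb E\max_iU_i\le\theta^{-1}\ln N$.

**Lemma A.1.** *If $\mathbb Ee^{sZ_i}\le e^{s^2v_i/2}$ for all real $s$ and $i=1,\dots,N$, then $\mathbb E\max_i(2Z_i-\theta v_i)\le2\theta^{-1}\ln N$ for every $\theta>0$.*

*Proof.* Take $U_i=Z_i-\theta v_i/2$. □

**Lemma A.2.** *For any estimator $f_n$ with values in $\mathcal F$, any $\eta\in(0,1/4]$ and any $\tau\ge0$,*
$$
(1-\eta)\mathbb E\|f_n-f_*\|_\mu^2\le\frac{\mathbb E\|f_n-f_*\|_n^2}{(1-2\eta)^2}+\tau^2+\frac2{\eta^3n}\int_{\eta\tau}^\infty s\,\mathcal H(s,\mathcal F)\,ds .
$$

*Proof.* Write $\mu$ and $\mu_n$ for the distribution and the empirical distribution of the covariates. Since $1-e^{-\eta}\ge\eta(1-\eta)$, every fixed set $E$ satisfies
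$$
\mathbb E\exp\big(\eta n[(1-\eta)\mu(E)-\mu_n(E)]\big)\le1 .
$$
For $u>0$, apply this to the sets $E_g\doteq\{|g-f_*|>(1-\eta)u\}$, where $g$ runs over an $\eta u$-net of $\mathcal F$. For the net point $g$ of $f_n$,
$$
\{|f_n-f_*|>u\}\subseteq E_g\subseteq\{|f_n-f_*|>(1-2\eta)u\}.
$$
Hence
$$
(1-\eta)\mathbb E\mu(|f_n-f_*|>u)\le\mathbb E\mu_n\big(|f_n-f_*|>(1-2\eta)u\big)+\frac{\mathcal H(\eta u,\mathcal F)}{\eta n}.
$$
Multiply by $2u$ and integrate over $u>\tau$. The levels $u\le\tau$ contribute at most $\tau^2$. □

We now prove the theorem, first for $\eta\le1/4$. Put
$$
Z(g)\doteq\frac1n\sum_i(Y_i-f_*(X_i))g(X_i),\qquad J\doteq\Big(\frac1\epsilon\int_0^\epsilon\sqrt{\mathcal H(s,\mathcal F)}\,ds\Big)^2\ge\mathcal H(\epsilon,\mathcal F).
$$
Comparing the empirical risk of $f_n$ with that of a fixed $f\in\mathcal F$ gives
$$
\mathbb E\|f_n-f_*\|_n^2\le\inf_{f\in\mathcal F}\|f-f_*\|_\mu^2+\alpha+2\mathbb EZ(f_n-f_*).
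$$

Let $f^{(j)}$ be the representative of $f$ at scale $2^{-j}\epsilon$. Conditionally on the covariates, $Z(g)$ is subgaussian with variance parameter $\sigma^2\|g\|_n^2/n$. Lemma A.1 with $\theta=\eta n/(2\sigma^2)$ gives
$$
2\mathbb EZ(f_n^{(0)}-f_*)\le\frac\eta2\mathbb E\|f_n^{(0)}-f_*\|_n^2+\frac{4\sigma^2J}{\eta n}\le\eta\mathbb E\|f_n-f_*\|_n^2+\eta\epsilon^2+\frac{4\sigma^2J}{\eta n}.
$$

The increments $f^{(j+1)}-f^{(j)}$ have sup-norm at most $2^{1-j}\epsilon$ and take at most $\exp(2\mathcal H(2^{-j-1}\epsilon,\mathcal F))$ values. Summing the subgaussian maximal inequality over $j$ gives
$$
2\mathbb EZ(f_n-f_n^{(0)})\le C\sigma\epsilon\sqrt{J/n}\le\eta\epsilon^2+\frac{C\sigma^2J}{\eta n}.
$$
Altogether,
$$
(1-\eta)\mathbb E\|f_n-f_*\|_n^2\le\inf_{f\in\mathcal F}\|f-f_*\|_\mu^2+\alpha+2\eta\epsilon^2+\frac{C\sigma^2J}{\eta n}.
$$
Insert this into Lemma A.2 with $\tau=0$, and divide $\eta$ by a large universal constant. □

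### A.2 Proof of Lemma 4.4

Let $\zeta_m$ put mass $\kappa_d\epsilon_m^{d/2}/\Delta_d$ on each pair of a family attaining $P_{f_m}(\epsilon_m)$. By (3) and (5), the total masses are bounded. Pass to a subsequence that attains the upper limit and along which $\zeta_m\to\zeta$ weakly. We must show that $\zeta$ has mass at most $V(f,\mathbb X)$.

On the support of $\zeta_m$ we have $\Gamma_f\le\epsilon_m+2\|f_m-f\|_\infty$. So $\zeta$ is concentrated on $\Sigma\doteq\{\Gamma_f=0\}$. Applying (3) and (5) to shrinking neighborhoods of a compact set $E\subseteq\mathbb X\times\mathbb G$ gives
$$
\zeta(E)\le|T_A(E)|\quad\text{for every positive definite }A. \tag{12}
$$

Extend $f$ to $\mathbb R^d$ by $f(x)\doteq\max_{p\in\mathbb G}\{p^\top x-f^*(p)\}$. Its proximal map $\chi\doteq(\mathrm{Id}+\partial f)^{-1}$ is 1-Lipschitz and is the gradient of a convex function. Hence its derivative $U(z)$ exists almost everywhere and is symmetric, with eigenvalues $u_i\in[0,1]$. Every $(x,p)\in\Sigma$ equals $(\chi(z),z-\chi(z))$ for $z=x+p$.

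Let $\tilde\zeta$ be the image of $\zeta$ under $(x,p)\mapsto x+p$. It is concentrated on $\chi^{-1}(\mathbb X)$. By (12), every compact $E\subset\mathbb R^d$ satisfies
$$
\tilde\zeta(E)\le|F_A(E)|,\qquad F_A(z)\doteq T_A(\chi(z),z-\chi(z)).
$$
Since $F_{\rm Id}(z)=z/2$, the measure $\tilde\zeta$ has a density.

Take a Lebesgue point $z$ of this density at which $U$ exists, and let $E$ be a shrinking ball around $z$. The density at $z$ is then at most $|\det\frac12(AU+A^{-1}(\mathrm{Id}-U))|$ for every $A$. Choose $A$ with the eigenvectors of $U$ and optimize its eigenvalues. This bounds the density by
$$
\prod_i\sqrt{u_i(1-u_i)}=\sqrt{\det U\,\det(\mathrm{Id}-U)}.
$$

Only the set $\Omega\doteq\{z\in\chi^{-1}(\mathbb X):\det U(z)>0\}$ contributes. The fibers of $\chi$ are convex, so $\chi$ is injective on $\Omega$. By the area formula, preimages in $\Omega$ of null sets are null. Thus $H\doteq\nabla^2f(\chi(z))$ exists for almost every $z\in\Omega$.

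Differentiating $z-\chi(z)\in\partial f(\chi(z))$ gives $\mathrm{Id}-U=HU$. A second use of the area formula shows
$$
\tilde\zeta(\mathbb R^d)\le\int_\Omega\sqrt{\det\nabla^2f(\chi(z))}\,\det U(z)\,dz\le V(f,\mathbb X).\qquad\square
$$

### A.3 Proof of Lemma 4.8

Choose $\beta\in(0,1/3)$ with $(1-3\beta)(1+\beta)^{-d}>1-\gamma$, and put $\delta\doteq\beta^2/24$.

*A smooth base function.* Take $f\in\mathcal C$ with $V(f,\mathbb X)>(1-\beta)V$. Extend it as in Appendix A.2, so that all its subgradients lie in $\mathbb G$. For a mollifier $\varphi_\tau$, set
$$
f_0\doteq(1-\lambda)(f*\varphi_\tau)+\lambda\theta\|\cdot\|^2,
$$
where $\theta>0$ is so small that $2\theta\mathbb X\subset\operatorname{int}\mathbb G$ and $\theta\|x\|^2\le B/2$ on $\mathbb X$.

We have $\nabla^2(f*\varphi_\tau)\succeq(\nabla^2f)*\varphi_\tau$, and the right side tends to $\nabla^2f$ almost everywhere. By Fatou's lemma, for small $\lambda$ and then small $\tau$,
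$$
V(f_0,\mathbb X)>(1-\beta)V,\qquad\nabla^2f_0\succ0,\qquad\nabla f_0(\mathbb X)\subset\operatorname{int}\mathbb G,\qquad\max_{\mathbb X}|f_0|<B .
$$

*The tiles.* Choose finitely many disjoint closed cubes $Q_k\subset\mathbb X$ and positive definite matrices $H_k$ such that
$$
\sum_k|Q_k|\sqrt{\det H_k}\ge(1-2\beta)V,\qquad \|H_k^{-1/2}\nabla^2f_0H_k^{-1/2}-\mathrm{Id}\|_{\rm op}\le\delta/d\ \text{ on }Q_k .
$$
In each $Q_k$, use the maps $\phi_j(u)\doteq x_j+sH_k^{-1/2}u$ for which $x_j\in(1+\beta)sH_k^{-1/2}\mathbb Z^d$ and the tile $\phi_j(\mathbb I)$ lies in $Q_k$. For small $s$, there are at least $(1-3\beta)(1+\beta)^{-d}Vs^{-d}$ tiles in all. Keep $m$ of them, and let $a_j$ be the tangent plane of $f_0$ at $x_j$.

*Gluing.* On the $j$th tile define $f_j\doteq a_j+s^2g_j\circ\phi_j^{-1}$. At each point $x$ of the tile, let $b_x$ be the supporting plane of $f_j$ supplied by the definition of $\mathcal Q_\delta$. The function $s^{-2}(f_0-a_j)\circ\phi_j$ is within $\delta$ of $\|u\|^2/2$ in both value and gradient. Therefore
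$$
|f_j(x)-f_0(x)|\le2\delta s^2,\qquad\|H_k^{-1/2}(\nabla b_x-\nabla f_0(x))\|\le2\delta s .
$$

Let $y$ lie in another tile $j'$ of the same cube. Then $t\doteq\|H_k^{1/2}(y-x)\|/s\ge\beta$. Since $\nabla^2f_0\succeq H_k/2$ on $Q_k$,
$$
f_{j'}(y)-b_x(y)\ge s^2\big(t^2/4-2\delta t-4\delta\big)\ge0 .
$$
If the tile of $y$ lies in another cube, strict convexity of $f_0$ gives $f_{j'}(y)-b_x(y)\ge c-O(s)$ with $c>0$ independent of $s$.

For small $s$, uniformly in the $g_j$, we also have $\nabla b_x\in\mathbb G$, $b_x\le B$ on $\mathbb X$, and $f_j>-B$. Hence $\max\{-B,\sup_xb_x\}$ belongs to $\mathcal C$ and equals $f_j$ on the $j$th tile for every $j$. □

### A.4 Proof of (2)

A small strictly convex quadratic belongs to $\mathcal C$, so $V>0$. For a convex $f$, the function $\det\nabla^2f$ is the density of the absolutely continuous part of the measure $E\mapsto|\partial f(E)|$ (McCann, 1997, Section 4). Thus $\int_{\mathbb X}\det\nabla^2f\le|\mathbb G|$ for $f\in\mathcal C$, and the Cauchy–Schwarz inequality gives $V\le\sqrt{|\mathbb X||\mathbb G|}$.

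By Brenier (1991), there is a convex $f$ whose gradient maps the uniform distribution on $\mathbb X$ to that on $\mathbb G$. It satisfies $\det\nabla^2f=|\mathbb G|/|\mathbb X|$ almost everywhere (McCann, 1997, Section 4). Its continuous extension from the interior to $\mathbb X$ has a subgradient in $\mathbb G$ at every point, so its oscillation is at most $\max_{p,x,y}p^\top(x-y)$. Under the condition in (2), a vertical shift of $f$ therefore belongs to $\mathcal C$ and attains the bound. This volume-maximizing property of optimal transport maps is due to Kim, McCann and Warren (2010). □
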